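# The Exact Statistical Query Exponent of Clustering under Unknown Monotone Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the latent semiparametric mixture model, a mixture of $K$ Gaussians in dimension $p$ is observed through unknown increasing transformations of its coordinates. We determine the computational price of not knowing the transformations, measured in statistical queries. Suppose that the weights are of order at least $1/K$ and the within-cluster correlation matrix is well conditioned. Suppose also that any two clusters have squared separation $K^\alpha$ on $\mathrm{poly}(K)$ features, with each feature's contribution capped at one. If $K$ is a large power of two, $1/\alpha$ is not an integer, and $p$ exceeds a fixed power of $K$, then clustering with small constant error takes

$$p^{\,2\lceil 1/\alpha\rceil}$$

queries of tolerance $1/\mathrm{poly}(K)$, up to factors polynomial in $K$. The lower bound holds for spherical clusters that are arbitrarily far apart, and the upper bound allows unknown dependence among features. When $K$ is fixed and the total capped signal is bounded, the exponent is attained in running time from $O(\log p)$ observations, whereas known transformations allow nearly linear time.

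## 1 Introduction

Model-based clustering is often applied to features that are far from Gaussian. Zhang et al. (2026) proposed to model such data as a Gaussian mixture seen through unknown coordinate-wise monotone transformations. For their alternating algorithm, CESME, started near the truth, they state an excess-risk bound of order $s\log(np)/n$ for $n$ observations and sparsity $s$. In high dimensions this is the order obtained by Cai et al. (2019) without transformations, which suggests that the added flexibility is free. We ask whether this can remain true without a good starting value.

A small example shows the difficulty. Take four equally likely spherical clusters whose centers are

$$\Delta(1,1,1),\quad \Delta(1,-1,-1),\quad \Delta(-1,1,-1),\quad \Delta(-1,-1,1)$$

on three features and zero on all others. For large $\Delta$, one pass through the latent histograms finds the three bimodal features. Now transform each feature to be standard normal. All features then have the same distribution, and every two of them are independent. The clusters appear in only one of the $\binom p3$ triples, however large $\Delta$ is.

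Spreading the separation over more features should make it harder to hide. This paper determines the resulting exponent of $p$.

### 1.1 Formulation and contributions

Let $z\in\{1,\dots,K\}$ have $\mathbb P(z=k)=\lambda_k$, where $K\ge2$, and let $Z\mid z=k\sim\mathcal N(\mu_k,\Sigma)$. We observe $X=(h_1(Z_1),\dots,h_p(Z_p))$, where the $h_\ell$ are unknown and strictly increasing. We absorb scales into the $h_\ell$, so that $\Sigma$ has unit diagonal. Write $\mathbb P_k,\mathbb E_k$ for conditioning on $z=k$. The separation, and the loss of a rule $G:\mathbb R^p\to\{1,\dots,K\}$, are

$$R_{\min}=\min_{k\ne k'}\|\Sigma^{-1/2}(\mu_k-\mu_{k'})\|_2,\qquad \mathcal L(G)=\min_{\Pi}\mathbb P\{\Pi(G(X))\ne z\},$$

where $\Pi$ ranges over label permutations.

We measure computation in the statistical query model (Kearns, 1998; Feldman et al., 2017). A **$(q,\tau)$-procedure** adaptively chooses at most $q$ functions $\psi:\mathbb R^p\to[0,1]$. For each it receives a *valid answer*, meaning any number within $\tau$ of $\mathbb E\psi(X)$. It may be randomized and may compute without limit between queries. We also give it all marginal distribution functions for free. The model describes methods that use the data through sample averages, with $\tau$ in the role of sampling error.

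The cost is governed by the capped separation

$$\sum_\ell\min\{1,(\mu_{k\ell}-\mu_{k'\ell})^2\},$$

which is roughly the number of features that distinguish clusters $k$ and $k'$. Suppose that for every pair it reaches $d$ on at most $s$ features. Under the weight and eigenvalue bounds of Section 3.1, and with $K$ a power of two in the lower bounds, we prove the following.

1. **The exact exponent.** Let $d=K^\alpha$ with $1/\alpha\notin\mathbb N$, and let $8d\le s\le \mathrm{poly}(K)$. For large $K$ and $p\ge\mathrm{poly}(K)$, the query complexity at tolerance $1/\mathrm{poly}(K)$ is $p^{2\lceil1/\alpha\rceil}$ up to powers of $K$. Thus it is $p^2$ for $\alpha>1$, $p^4$ for $1/2<\alpha<1$, $p^6$ for $1/3<\alpha<1/2$, and so on.

2. **The transitions and the running time.** For fixed $K$ and bounded total capped signal, the drop from $p^{2t+2}$ to $p^{2t}$ occurs within constant factors of $d=K^{1/t}$. Above this level, $O(\log p)$ observations and $O(p^{2t}\log p)$ operations suffice.

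3. **The role of the transformations.** On the class in item 2, known transformations reduce the running time to $O(p\log^2p)$. With unknown transformations, the query lower bound applies even to producing the starting value assumed by Zhang et al. (2026).

### 1.2 Related works

Spherical Gaussian mixtures can be clustered in polynomial time at separation $(\log K)^{1/2+c}$ (Liu and Li, 2022). For components with certifiably sub-Gaussian moments and separation $K^{\alpha/2}$, the sum-of-squares methods of Hopkins and Li (2018) and Kothari et al. (2018), refined by Diakonikolas et al. (2022), take time $(pK)^{O(1/\alpha)}$. Diakonikolas et al. (2023) proved a statistical query lower bound $p^{\Omega(1/\alpha)}$ for Gaussian mixtures with unknown covariance and a dense hidden subspace. They obtain the correct exponent at separation of order $K^{1/2}$, and otherwise determine it up to a constant factor. Our bounds concern a sparse model and agree exactly for every non-integer $1/\alpha$.

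Hiding a parity among irrelevant coordinates goes back to Blum et al. (1994), and underlies lower bounds for discrete product mixtures (Feldman et al., 2008; Chen and Moitra, 2019). The use of BCH codes for limited independence is classical (Alon et al., 1986). The construction closest to ours is that of Carpentier and Verzelen (2026), who use BCH cluster centers to prove low-degree lower bounds in small dimension. We use the transformations to hide the positions of such a code among Gaussian noise features. Our upper bounds show that no other configuration of means, correlations and transformations has a larger exponent. Joshi et al. (2024) found exact query exponents for supervised learning of a given sparse function.

Our algorithms also borrow ideas. Binary embeddings of heavy-tailed features appear in Chaudhuri and Rao (2008). Splitting along a direction with a large moment is the idea of the multifilter of Diakonikolas et al. (2018), and we locate cuts by region growing (Leighton and Rao, 1999). For known transformations we use the marginal screening of Jin and Wang (2016).

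### 1.3 Organization of the paper

Section 2 describes two algorithms. Section 3 states the lower bound and the matching guarantees, and Section 4 discusses their limits. All proofs are in the supplementary Sections A–D.

## 2 A splitting algorithm and cumulant-based screening

Throughout, $\kappa\ge2$ is the regularity constant of Condition 1 below, and $\epsilon\in(0,1/4]$ is a fixed target error. The algorithms know $\kappa$, $K$, $d$ and $s$, where $1\le d\le s$ and $s$ is an integer.

### 2.1 Scores via marginal quantiles

Let $B=\lceil8\kappa K\rceil$. Let $\widetilde F_\ell$ be a distribution function uniformly within $1/B$ of that of $X_\ell$, and let $\theta_{\ell i}$ be its quantile at level $i/(B+1)$, for $1\le i\le B$. The *threshold indicators* of feature $\ell$ are the variables $\mathbb I(X_\ell>\theta_{\ell i})$ and $\mathbb I(X_\ell\le\theta_{\ell i})$.

A *score* with support $U$ is a statistic

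$$f=\sum_{\ell\in U}v_\ell Y_\ell,\qquad 1\le |U|\le s,\qquad \|f\|^2:=\sum_{\ell\in U}v_\ell^2\le4s,$$

where $Y_\ell$ is a threshold indicator of feature $\ell$ and $v_\ell$ is a positive integer. By the Cauchy–Schwarz inequality, $f$ takes values in $\{0,\dots,2s\}$.

### 2.2 Moment-guided splitting

Fix an order $t\ge1$ and set

$$\eta=\frac1{20\kappa K}\Big(\frac d{6400s}\Big)^t,\qquad H=\log_2\frac1\eta,\qquad \delta=\frac{\epsilon}{160H},\qquad r=\Big\lceil\Big(2\kappa s\log\frac{80}{\eta\epsilon}\Big)^{1/2}\Big\rceil .$$

The dispersion of a score in a cell $A\subset\mathbb R^p$ is

$$V_A(f)=\min_{u\in\{0,\dots,2s\}}\mathbb E\Big[\mathbb I_A\Big(\frac{f-u}{4s}\Big)^{2t}\Big].$$

Each expectation here is a linear combination of the numbers $\mathbb E[\mathbb I_AY_1\cdots Y_j]$, where $0\le j\le2t$ and the $Y_i$ are threshold indicators. The absolute values of the coefficients sum to at most one. Hence $(2pB+1)^{2t}$ queries give $V_A(f)$ to within $\tau$ for all scores at once.

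For a cut point $u\in\{\frac12,\frac32,\dots,2s-\frac12\}$, define the mass of the lighter side and the mass near the cut by

$$w=\min\{\mathbb P(A,f<u),\mathbb P(A,f>u)\},\qquad y=\mathbb P(A,|f-u|<r).$$

**Algorithm 1** (Splitting). Use tolerance $\tau=\delta\eta$ and start with the cell $\mathbb R^p$.

1. For an unprocessed cell $A$, select a score $f$ with the largest estimated $V_A(f)$.
2. Estimate $w$ and $y$ at every cut point. If some $u$ has $\widehat w\ge2\eta$ and $\widehat y\le2\delta\widehat w$, replace $A$ by $A\cap\{f<u\}$ and $A\cap\{f>u\}$. Otherwise declare $A$ a leaf.
3. When all cells are leaves, give distinct labels to the $K$ leaves of largest estimated mass, or to all leaves if there are fewer. Give any others label 1.

The *exhaustive variant* takes $\eta=1/(20\kappa K)$, omits step 1, and tries every score in step 2. We use it only on a bounded number of features.

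### 2.3 Screening by joint cumulants

Step 1 needs few queries, but it searches a large set of scores. The next algorithm avoids that search in sparse models. It cannot simply keep all dependent features, because noise features may be correlated. Let $\zeta=(2s)^{-2t}$, and let $L=L(t,\kappa)$ be the constant defined in Section C.

**Algorithm 2** (Screening and splitting).

1. Estimate to within $\zeta$ all joint cumulants of $j$ threshold indicators, for $2\le j\le2t$, with repetitions allowed.
2. Form a graph $\mathcal G$ by joining two features if they occur together in a tuple whose estimated cumulant exceeds $2\zeta$ in absolute value.
3. For each connected set $U$ with $|U|\le s$ and each score $f$ with support $U$, estimate the cumulants $\mathrm{cum}_j(f)$ by multilinearity. Flag $U$ if $|\widehat{\mathrm{cum}}_j(f)|>(L+1)\|f\|^j$ for some such $f$ and some $2\le j\le2t$.
4. Run the exhaustive variant on the union $J$ of the flagged sets.

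## 3 Statistical Analysis

### 3.1 Conditions and parameter space

Write $\omega_\ell=\max_{k,k'}|\mu_{k\ell}-\mu_{k'\ell}|$.

**Condition 1.** Each $\lambda_k\ge1/(\kappa K)$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.

**Condition 2.** For each $k\ne k'$ there is a set $U$ with $|U|\le s$ and $\sum_{\ell\in U}\min\{1,(\mu_{k\ell}-\mu_{k'\ell})^2\}\ge d$.

**Condition 3.** The total capped signal satisfies $\sum_{\ell=1}^p\min(1,\omega_\ell^2)\le s$.

Let $\Theta(K,d,s)$ be the class defined by Conditions 1 and 2, and let $\Theta_0(K,d,s)$ be the subclass that also satisfies Condition 3. Neither class restricts the transformations.

**Remark 1.** When the feature gaps are bounded, these conditions follow from sparsity and separation assumptions of the kind used by Zhang et al. (2026). Assume Condition 1 and $\omega_\ell\le b$ for all $\ell$, where $b\ge1$. For a pair of clusters, put $m=\mu_k-\mu_{k'}$, $\gamma=\Sigma^{-1}m$ and $R^2=\gamma^\top m$. If $\gamma$ has support $U$ with $|U|\le s$, then

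$$R^2\le\|\gamma\|_2\|m_U\|_2\le\sqrt\kappa\,R\,\|m_U\|_2 .$$

So if all these discriminant vectors are $s$-sparse, Condition 2 holds with $d=R_{\min}^2/(\kappa b^2)$. Moreover $\|m\|_2^2\le\kappa R^2\le\kappa^2b^2s$, so Condition 3 holds with $K^2\kappa^2b^2s$ in place of $s$.

### 3.2 The lower bound

**Theorem 1.** *Let $K$ be a power of two, $t\ge1$ an integer and $\Delta\ge1/2$. Suppose that*

$$d\ge\max(4t^2,3\log K),\qquad 2(8d)^{t-1}\le K,\qquad s\ge8d,\qquad p\ge64d^2 .$$

*There is a finite family in $\Theta_0(K,d,s)$ whose members have equal weights, $\Sigma=I$, $s$-sparse discriminant vectors, $R_{\min}\ge2\Delta\sqrt d$ and standard normal observed margins, with the following property. For every $(q,\tau)$-procedure, there are a member of the family and valid answers for which the output $\widehat G$ satisfies*

$$\mathbb E\,\mathcal L(\widehat G)\ge1-\frac1K-\frac{12d}{\sqrt p}-\frac{2q}{\tau^2}\Big(\frac{64d^2}p\Big)^{2t}.$$

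Random guessing has loss $1-1/K$. The bound does not depend on $\Delta$, so increasing $R_{\min}$ alone cannot remove it.

### 3.3 Clustering guarantees

**Theorem 2.** *There is $C_0=C_0(\kappa,\epsilon)$ with the following property. Let $t\ge1$, $s\le p$ and $\Lambda=\log K+t\log(2s/d)$. If*

$$d\ge C_0\Lambda^5K^{1/t},$$

*then Algorithm 1 returns a rule with $\mathcal L(\widehat G)\le\epsilon$ for every model in $\Theta(K,d,s)$ and all valid answers. It makes at most $e^{C_0\Lambda}(Kp)^{2t}$ queries, with tolerance at least $e^{-C_0\Lambda}$.*

Under Condition 3 we can remove the factor $\Lambda^5$ and bound the running time, counted in arithmetic operations and comparisons.

**Theorem 3.** *For each $t\ge1$ there are $C_1=C_1(t,\kappa,\epsilon)$ and $C_2=C_2(t,\kappa,\epsilon,K,s)$ such that the following holds on $\Theta_0(K,d,s)$ whenever $d\ge C_1K^{1/t}$. From $\lceil C_2\log p\rceil$ observations, and in time $C_2p^{2t}\log p$, Algorithm 2 returns a rule with $\mathcal L(\widehat G)\le\epsilon$ with probability at least $1-1/p$. It also attains this loss as a $(C_2p^{2t},1/C_2)$-procedure.*

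Say that a procedure *succeeds* on a class if $\mathbb E\mathcal L(\widehat G)\le\epsilon$ for every model in the class and all valid answers.

**Corollary 1** (Exact exponents). *Let $K$ range over powers of two.*

*(a) Fix $0<\alpha<\beta$ with $1/\alpha\notin\mathbb N$. There is $C=C(\alpha,\beta,\kappa,\epsilon)$ such that the following holds for $K\ge C$, $p\ge K^C$, $d=K^\alpha$ and $8d\le s\le K^\beta$. Some procedure succeeds on $\Theta(K,d,s)$ with*

$$q\le K^Cp^{2\lceil1/\alpha\rceil},\qquad \tau=K^{-C},$$

*and every successful procedure has*

$$q\ge\tau^2K^{-C}p^{2\lceil1/\alpha\rceil}.$$

*(b) Let $s=\lceil8d\rceil$ and $\log\log K\ll\log d\ll\log K\ll\log p$, with $K\to\infty$. For $\tau=K^{-C}$ with $C$ a large constant, the least number of queries needed to succeed on $\Theta(K,d,s)$ is $p^{(2+o(1))\log K/\log d}$.*

*(c) Fix $t,K,d,s$ with $d\ge C_1K^{1/t}$, $2(8d)^{t-1}\le K$ and $s\ge8d$. For each sufficiently small fixed $\tau$, the least number of queries needed to succeed on $\Theta_0(K,d,s)$ is of exact order $p^{2t}$ as $p\to\infty$.*

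Part (a) also holds, with $C$ depending on $b$, for the class in Remark 1 with $R_{\min}^2\ge K^\alpha$. With bounded feature gaps, the Mahalanobis separation therefore determines the exponent.

### 3.4 Known transformations and initialization

Zhang et al. (2026) normalize each latent feature to have marginal mean zero and variance one. Knowing their transformations thus means observing $\widetilde Z_\ell=(Z_\ell-\mathbb EZ_\ell)/\mathrm{sd}(Z_\ell)$.

**Proposition 1.** *Let $d\ge C_0(\log K)^5$. There is $C=C(\kappa,\epsilon,K,s)$ such that, on $\Theta_0(K,d,s)$, loss at most $\epsilon$ is attainable with probability at least $1-1/p$ from $\lceil C\log p\rceil$ observations of $\widetilde Z$, in time $Cp\log^2p$.*

The whole gap between this bound and Corollary 1(c) is therefore due to the transformations.

The initialization assumption of Zhang et al. (2026, Condition 3.3) implies

$$\sum_k\|\widehat\mu_k^{(0)}-\mu_k^*\|_{2,s}^2\le R_{\min}^2/16,\tag{3.1}$$

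where $\mu_k^*=\mathbb E_k\widetilde Z$. We use only that $\|\cdot\|_{2,s}$ is a norm with $\|a\|_{2,s}\ge|a^\top x|$ for every $s$-sparse unit vector $x$.

**Proposition 2.** *In Theorem 1, take $\Delta=1$ and $K\ge4$. For any $(q,\tau)$-procedure that outputs initial means, there are a member of the family and valid answers for which (3.1) holds, under any choice of labels, with probability at most*

$$\frac{64d^2}p+\frac{2q}{\tau^2}\Big(\frac{64d^2}p\Big)^{2t}.$$

In this family the transformations are smooth, the observed features have all moments, and the normalized covariance has eigenvalues $1/2$ and $1$. An initialization guarantee with fewer queries must exclude these models by some further assumption.

## 4 Conclusions and Discussions

Unknown transformations erase the marginal evidence of clustering. Once the capped separation exceeds a multiple of $K^{1/t}$, the evidence must reappear in interactions of order at most $2t$. Below a smaller multiple, a code can remove it from all interactions of order up to $2t+1$. This explains why the exponent moves in steps of two.

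The lower bound concerns statistical queries. Fast matrix multiplication can beat query counts in parity problems (Valiant, 2015), so we do not claim the same exponent for all algorithms. The upper bounds give a prescribed small error, not an excess-risk rate in $n$. The constant in Theorem 3 grows rapidly with $s$, and we make no claim of practical speed. The exponent inside the windows $d\asymp K^{1/t}$ remains open.

## Supplementary material

### A Proofs of Theorem 1 and Proposition 2

Let $N$ be the power of two in $[4d,8d)$.

**Lemma A.1.** *There is a binary linear code of length $N$ and size $K$, with minimum distance at least $N/4$, whose dual has minimum distance at least $2t$.*

*Proof.* Index the coordinates by $x\in\mathbb F_N$. Consider the dual of the extended BCH code, whose words are

$$\Big(a_0+\mathrm{Tr}\sum_{j=1}^{t-1}a_jx^{2j-1}\Big)_{x\in\mathbb F_N},\qquad a_0\in\mathbb F_2,\quad a_j\in\mathbb F_N .$$

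It has at most $2N^{t-1}\le K$ words.

Let $T$ be the support of a nonzero word orthogonal to this code. Then $|T|$ is even and $\sum_{x\in T}x^{2j-1}=0$ for $1\le j<t$. Squaring repeatedly gives $\sum_{x\in T}x^i=0$ for $0\le i\le2t-2$. Since a Vandermonde matrix with distinct nodes is nonsingular, $|T|\ge2t$.

The Weil–Carlitz–Uchiyama bound states that $|\sum_x(-1)^{\mathrm{Tr}P(x)}|\le(\deg P-1)\sqrt N$ for every polynomial $P$ of odd degree over $\mathbb F_N$ (Lidl and Niederreiter, 1997, Theorem 5.38). For our polynomials this is at most $2t\sqrt N\le N/2$, because $N\ge16t^2$. So every nonzero word has weight at least $N/4$.

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains a fraction at most $e^{-N/8}<1/K$ of all words. While the code has fewer than $K$ words, some word therefore lies at distance at least $N/4$ from all of them. Adjoining it doubles the code, preserves the distance bound and shrinks the dual. Repeat until the size is $K$. ∎

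**The family.** Write the code as $\mathcal C\subset\{\pm1\}^N$. Let $F$ be the distribution function of $\frac12\mathcal N(-\Delta,1)+\frac12\mathcal N(\Delta,1)$, and put $h=\Phi^{-1}\circ F$, where $\Phi$ is the standard normal distribution function.

Each injection $\iota:\{1,\dots,N\}\to\{1,\dots,p\}$ defines a model with $\Sigma=I$ and equally likely clusters $c\in\mathcal C$. Feature $\iota(j)$ has latent mean $\Delta c_j$ and transformation $h$. All other features have mean zero and the identity transformation. Two clusters differ by $2\Delta\ge1$ in at least $N/4\ge d$ features, and only $N\le s$ features have nonzero means. Each coordinate of the code is balanced, so the observed margins are standard normal. Thus the family has the properties listed in Theorem 1.

Let $P_0=\mathcal N(0,I_p)$ and $\varphi(x)=\tanh\{\Delta h^{-1}(x)\}$. The density of $\mathcal N(\pm\Delta,1)$ relative to $F$ is $1\pm\tanh(\Delta\,\cdot)$. Hence the law $P_{\iota,c}$ of $X$ in cluster $c$ satisfies

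$$\frac{dP_{\iota,c}}{dP_0}(x)=\prod_{j=1}^N\{1+c_j\varphi(x_{\iota(j)})\}.\tag{A.1}$$

For a law $\nu$ on $\{\pm1\}^N$, put $P_{\iota,\nu}=\int P_{\iota,c}\,d\nu(c)$ and $\widehat\nu(T)=\int\prod_{j\in T}c_j\,d\nu(c)$. We write $P\psi$ for the integral of $\psi$ under $P$.

**Lemma A.2.** *Let $m\ge1$, and suppose that $\widehat\nu(T)=0$ for $0<|T|<m$. For a uniformly random $\iota$ and any $\psi\in L^2(P_0)$,*

$$\mathbb E_\iota(P_{\iota,\nu}\psi-P_0\psi)^2\le2(N^2/p)^m\,P_0\psi^2 .$$

*Proof.* The function $\varphi$ is odd and bounded by one. The products $\varphi_S=\prod_{\ell\in S}\varphi(x_\ell)$ are therefore orthogonal under $P_0$, with norms at most one. With $\psi_S=P_0(\psi\varphi_S)$, Bessel's inequality gives $\sum_S\psi_S^2\le P_0\psi^2$.

By (A.1), $P_{\iota,\nu}\psi-P_0\psi=\sum_{|T|\ge m}\widehat\nu(T)\psi_{\iota(T)}$. By Cauchy–Schwarz, its square is at most

$$\Big\{\sum_{|T|\ge m}(N/p)^{|T|}\Big\}\Big\{\sum_T(p/N)^{|T|}\psi_{\iota(T)}^2\Big\}.$$

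Since $N^2\le p$, the first factor is at most $\sum_{j\ge m}(N^2/p)^j/j!\le2(N^2/p)^m$. A fixed set $S$ lies in the image of $\iota$ with probability at most $(N/p)^{|S|}$. So the second factor has expectation at most $P_0\psi^2$. ∎

*Proof of Theorem 1.* Answer a query $\psi$ by $P_0\psi$ whenever that is valid, and exactly otherwise. Fix the procedure's random seed, and consider the run in which every answer is $P_0\psi$. Its queries and its output $G_0$ do not depend on $\iota$.

For the uniform law $\nu$ on $\mathcal C$, the coefficient $\widehat\nu(T)$ vanishes unless $T$ supports a dual word. Apply Lemma A.2 with $m=2t$, Markov's inequality and a union bound. The actual run agrees with the fixed run, except with probability at most

$$2q\tau^{-2}(N^2/p)^{2t}\tag{A.2}$$

over $\iota$.

Since $\sum_kP_0(G_0=k)=1$, the accuracy of $G_0$ under any permutation of labels is at most

$$\frac1K+\frac1K\sum_{c\in\mathcal C}\max_k|P_{\iota,c}(G_0=k)-P_0(G_0=k)|.$$

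Apply Lemma A.2 with $\nu$ the point mass at $c$ and $m=1$. Each maximum has expectation at most

$$\Big\{\sum_k\frac{2N^2}pP_0(G_0=k)\Big\}^{1/2}=\frac{\sqrt2N}{\sqrt p}\le\frac{12d}{\sqrt p}.$$

Together with (A.2), this proves the bound on average over the seed and $\iota$. It therefore holds for some $\iota$. ∎

*Proof of Proposition 2.* Here $R_{\min}^2\le4N$, and each $\mu_k^*$ is supported on the image of $\iota$ with $\|\mu_k^*\|_2^2=N/2$. Suppose that one initial value satisfies (3.1) for two injections with disjoint images, whose suitably labeled means are $\mu_k^*$ and $\mu_k^{**}$. The triangle inequality gives $\sum_k\|\mu_k^*-\mu_k^{**}\|_{2,s}^2\le N$. Testing against $\mu_k^*/\|\mu_k^*\|_2$ shows that each term is at least $N/2$, which contradicts $K\ge4$.

Thus the injections for which the output of the fixed run satisfies (3.1) have pairwise intersecting images. A random image meets a given one with probability at most $N^2/p$. Add (A.2) and average as before. ∎

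### B Proof of Theorem 2

**Lemma B.1.** *Assume Condition 1.*

*(a) For every score $f$, cluster $k$ and $x>0$,*

$$\mathbb P_k(|f-\mathbb E_kf|\ge x)\le2e^{-2x^2/(\kappa\|f\|^2)}\le2e^{-x^2/(2\kappa s)}.$$

*(b) If $|U|\le s$ and $\sum_{\ell\in U}\min\{1,(\mu_{k\ell}-\mu_{k'\ell})^2\}\ge d'>0$, then some score with support in $U$ has $\mathbb E_kf-\mathbb E_{k'}f\ge\sqrt{sd'}/5$.*

*Proof.* (a) We use the Gaussian Hölder inequality (Chen et al., 2015, Theorem 1). It states that if a Gaussian vector $Z$ has unit variances and covariance at most $\kappa I$, then

$$\mathbb E\prod_\ell\psi_\ell(Z_\ell)\le\prod_\ell\{\mathbb E\psi_\ell(Z_\ell)^\kappa\}^{1/\kappa}$$

for nonnegative measurable $\psi_\ell$. With Hoeffding's lemma, this gives $\mathbb E_ke^{a(f-\mathbb E_kf)}\le e^{\kappa a^2\|f\|^2/8}$ for all real $a$. Apply Chernoff's bound.

(b) The interquartile interval of $X_\ell$ in cluster $k$ has marginal probability at least $1/(2\kappa K)\ge4/B$. Its $\widetilde F_\ell$-mass is at least $2/B$, so it contains a threshold $\theta_{\ell i}$. On the latent scale, this threshold is $\mu_{k\ell}+u$ with $|u|\le u_*:=\Phi^{-1}(3/4)$. For $0\le a\le1$,

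$$|\Phi(u\pm a)-\Phi(u)|\ge\Phi(u_*+a)-\Phi(u_*)\ge a\{\Phi(u_*+1)-\Phi(u_*)\}\ge a/5,$$

where the second step uses concavity. So some threshold indicator $Y_\ell$ has

$$\mathbb E_kY_\ell-\mathbb E_{k'}Y_\ell\ge\min(1,|\mu_{k\ell}-\mu_{k'\ell}|)/5 .$$

Choose $0\le a_\ell\le\min(1,|\mu_{k\ell}-\mu_{k'\ell}|)$ with $\sum_Ua_\ell^2=d'$. Put $v_\ell=\lceil a_\ell\sqrt{s/d'}\rceil$, and omit zero weights. Then $\|f\|\le\sqrt s+\sqrt{|U|}\le2\sqrt s$. The difference of means is at least $\sum v_\ell a_\ell/5\ge\sqrt{sd'}/5$. ∎

Put $M=\lceil H/\delta\rceil$ and $W=2rM$.

**Lemma B.2.** *Let $u_0$ be an integer median of a score $f$ conditional on $A$. If*

$$\mathbb P(A,|f-u_0|>W)\ge8\eta,\tag{B.1}$$

*then some cut point for $f$ passes the test in step 2 of Algorithm 1.*

*Proof.* By symmetry, assume that the upper tail has mass at least $4\eta$. Put $T_i=\mathbb P(A,f>u_0+2ri)$. Then $T_0\le1$ and $T_M\ge4\eta$, while $(1+\delta)^M\ge2^H=1/\eta$. So $T_i\le(1+\delta)T_{i+1}$ for some $i<M$.

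Take $u=u_0+(2i+1)r+\frac12$. Since $u_0$ is a median, $w\ge T_{i+1}\ge4\eta$. Also $y=T_i-T_{i+1}\le\delta w$. With $\tau=\delta\eta$, we obtain $\widehat w\ge3\eta$ and $\widehat y\le\delta\widehat w+2\delta\eta\le2\delta\widehat w$. ∎

*Proof of Theorem 2.* We prove at the same time that **the exhaustive variant has loss at most $\epsilon$ on $\Theta(K,d,s)$ whenever $d\ge C_0(\log K)^5$.**

The definitions give $W^2\le CsH^5$ and $H\le C\Lambda$, where $C=C(\kappa,\epsilon)$. In the exhaustive variant, $H\le C\log K$. For large $C_0$ we therefore have $2e^{-d/(800\kappa)}\le1/4$ and

$$W\le\frac{\sqrt{sd}}{20}(20\kappa K)^{-1/(2t)}.\tag{B.2}$$

In the exhaustive variant, (B.2) is replaced by $W\le\sqrt{sd}/20$. Fix any valid answers, and hence the tree of cuts.

*Step 1: little mass lies near the cuts.* An accepted cut has $w\ge2\eta-\tau\ge\eta$ and $y\le2\delta(w+\tau)+\tau\le4\delta w$. Every cell thus has mass at least $\eta$, and the algorithm stops with at most $1/\eta$ leaves.

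Whenever a point falls on the lighter side of a cut, the mass of its cell is at least halved. This happens at most $H$ times for each point. Summing over cuts gives $\sum w\le H$, and so $\sum y\le4\delta H=\epsilon/40$.

*Step 2: most clusters stay intact.* Route cluster $k$ through the tree by using $\mathbb E_kf$ in place of $f$ at each cut, with ties broken arbitrarily. Let $A_k$ be the leaf it reaches. If $X\notin A_z$, consider the first cut at which the two routes differ. There, either $|f-u|<r$ or $|f-\mathbb E_zf|\ge r$. By Step 1 and Lemma B.1(a),

$$\mathbb P(X\notin A_z)\le\frac\epsilon{40}+\frac2\eta e^{-r^2/(2\kappa s)}\le\frac\epsilon{20}.$$

Call $k$ *intact* if $\mathbb P_k(A_k)\ge3/4$. By Markov's inequality, the other clusters have total weight at most $\epsilon/5$. Hence

$$\mathbb P(z\text{ is intact},\ X\in A_z)\ge1-\epsilon/4.\tag{B.3}$$

*Step 3: intact clusters have distinct leaves.* Suppose that intact clusters $k\ne k'$ share a leaf $A$. Let $f^*$ be their score from Lemma B.1(b), with $d'=d$. For every $u$, one of the two cluster means of $f^*$ is at distance at least $\sqrt{sd}/10$ from $u$. In that cluster, $f^*$ deviates from its mean by less than $\sqrt{sd}/20$ with probability at least $3/4$. So, for every $u$,

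$$\mathbb P\big(A,\ |f^*-u|>\sqrt{sd}/20\big)\ge\frac1{2\kappa K}.$$

In the exhaustive variant, this gives (B.1) for $f^*$.

In Algorithm 1, it gives $V_A(f^*)\ge10\eta$. The selected score $f$ therefore has $V_A(f)\ge10\eta-2\tau\ge9\eta$. By (B.2), $\{W/(4s)\}^{2t}\le\eta$. At a median $u_0$ of $f$ on $A$, it follows that

$$9\eta\le V_A(f)\le\eta+\mathbb P(A,|f-u_0|>W),$$

which is (B.1) for $f$. In both cases Lemma B.2 shows that $A$ would have been cut, a contradiction.

*Step 4: labels and query count.* By (B.3), some collection of at most $K$ leaves has mass at least $1-\epsilon/4$. The leaves given distinct labels thus have mass at least $1-\epsilon/4-2K\tau$. By Step 3, one permutation matches every intact cluster whose leaf is among these to its label. Hence $\mathcal L(\widehat G)\le\epsilon/2+2K\tau\le\epsilon$.

Algorithm 1 processes at most $2/\eta$ cells, each with at most $(2pB+1)^{2t}+6s+1$ queries. Since $s\le p$ and $t+H\le C\Lambda$, the stated bounds on $q$ and $\tau$ follow. ∎

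### C Proof of Theorem 3

In this section, "bounded" means bounded in terms of $t,\kappa,\epsilon,K,s$ only. First assume that the thresholds satisfy the requirement of Section 2.1 and that the cumulant estimates have error at most $\zeta$. The weights of a score sum to at most $2s$, so each $\mathrm{cum}_j(f)$ is then estimated to within $(2s)^j\zeta\le1$.

*Step 1: $\mathcal G$ has bounded degree.* For $\rho\in(0,1)$, define a graph $\mathcal G_0$ by joining distinct $\ell$ and $\ell'$ if $|\Sigma_{\ell\ell'}|>\rho$ or $\min(\omega_\ell,\omega_{\ell'})>\rho$. By Conditions 1 and 3, its degrees are at most $(\kappa^2+s)/\rho^2$.

Let $T$ be the set of features in a tuple of at most $2t$ indicators, and suppose that $T$ is disconnected in $\mathcal G_0$. The features with $\omega_\ell>\rho$ form a clique. So $T$ splits into nonempty sets $T_1,T_2$ with no edges between them and with $\omega_\ell\le\rho$ on $T_2$.

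Set the covariances between $T_1$ and $T_2$ to zero, and replace all cluster means on $T_2$ by those of cluster 1. Each parameter changes by at most $\rho$, and the eigenvalues remain in $[1/\kappa,\kappa]$. By the Gaussian relative entropy formula and Pinsker's inequality, the law of $Z_T$ changes by at most $C(t,\kappa)\rho$ in total variation.

In the modified mixture, $Z_{T_1}$ and $Z_{T_2}$ are independent, so the cumulant of the tuple vanishes. This cumulant is a fixed polynomial in moments that lie in $[0,1]$. Its original absolute value is therefore at most $C'(t,\kappa)\rho$. Choose $\rho$ to make this at most $\zeta$.

An edge of $\mathcal G$ comes from a tuple whose true cumulant exceeds $\zeta$ in absolute value. Its endpoints are thus within distance $2t-1$ in $\mathcal G_0$. Hence $\mathcal G$ has bounded degree, and it has $O(p)$ connected sets of size at most $s$. They can be listed in time $O(p)$ by local search.

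*Step 2: $J$ has bounded size.* Suppose that $\omega_\ell\le1/(2s)$ throughout the support of a score $f$. Since $\Phi$ is 1-Lipschitz, $|\mathbb E_kf-\mathbb Ef|\le1\le\|f\|$ for all $k$. Lemma B.1(a) then gives $\mathbb E(f-\mathbb Ef)^{2t}\le C(t,\kappa)\|f\|^{2t}$. By the formula for cumulants in terms of central moments, there is $L=L(t,\kappa)$ such that

$$|\mathrm{cum}_j(f)|\le L\|f\|^j,\qquad 2\le j\le2t .$$

This is the constant used in Algorithm 2, so such a support is never flagged. Every flagged set thus contains one of the at most $4s^3$ features with $\omega_\ell>1/(2s)$. By Step 1, $|J|$ is bounded.

*Step 3: $J$ retains half of the separation.* Fix $k\ne k'$ and the set $U$ from Condition 2. Suppose that $U\setminus J$ has capped separation at least $d/2$. Lemma B.1(b) gives a score $f$, with support outside $J$, whose means in the two clusters differ by at least $\sqrt{sd/2}/5$. By Jensen's inequality,

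$$\mathbb E(f-\mathbb Ef)^{2t}\ge\frac1{\kappa K}\Big(\frac{sd}{200}\Big)^t.\tag{C.1}$$

Write $f=\sum_if_i$ according to the components of the subgraph of $\mathcal G$ induced on its support. No component was flagged, so $|\mathrm{cum}_j(f_i)|\le(L+2)\|f_i\|^j$. A tuple that meets two components has true cumulant at most $3\zeta$ in absolute value. Since $\sum_i\|f_i\|^2=\|f\|^2$, multilinearity gives

$$|\mathrm{cum}_j(f)|\le(L+2)\sum_i\|f_i\|^j+3\le(L+5)\|f\|^j,\qquad2\le j\le2t .$$

The moment–cumulant formula now yields $\mathbb E(f-\mathbb Ef)^{2t}\le L's^t$, with $L'=L'(t,\kappa)$. Comparing with (C.1), we get $d\le200(L'\kappa K)^{1/t}$, which is false for large $C_1$.

The model restricted to $J$ therefore belongs to $\Theta(K,d/2,s)$. Enlarge $C_1$ so that $C_1K^{1/t}\ge\max\{2C_0(\log K)^5,4t^2,3\log K\}$ for all $K\ge2$. By Section B, the exhaustive variant on $J$ has loss at most $\epsilon$.

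*Step 4: implementation.* The cumulants are fixed polynomials in $O(p^{2t})$ expectations of products of indicators, and a constant accuracy for these suffices. The exhaustive variant makes a bounded number of further queries. This proves the statement about procedures.

With data, split the sample into three parts. Use the first for the $\widetilde F_\ell$ and the second for the products. Use the third for all events determined by the threshold indicators of $J$, of which there are boundedly many. By the Dvoretzky–Kiefer–Wolfowitz inequality, Hoeffding's inequality and union bounds, $O(\log p)$ observations give all required accuracies with probability at least $1-1/p$. Computing the products takes time $O(p^{2t}\log p)$ and dominates the other steps. If an accuracy requirement fails, the algorithm is stopped at its time budget. ∎

### D Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* If the assumptions of Theorem 1 hold and $p\ge(96d)^2$, then success implies

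$$q\ge\frac{\tau^2}{16}\Big(\frac p{64d^2}\Big)^{2t}.\tag{D.1}$$

(a) Take $t=\lceil1/\alpha\rceil$, so that $(t-1)\alpha<1<t\alpha$. Here $\Lambda=O(\log K)$. Theorems 1 and 2 both apply for large $K$, and give the two bounds. For the class in Remark 1, use Theorem 1 with $\Delta=1/2$ and Theorem 2 with $d=K^\alpha/(\kappa b^2)$.

(b) For $t\le\log K$ we have $\Lambda\le4\log K$. Apply (D.1) and Theorem 2 with the respective orders

$$t_-=1+\Big\lfloor\frac{\log(K/2)}{\log(8d)}\Big\rfloor,\qquad t_+=\Big\lceil\frac{\log K}{\log d-\log\{C_0(4\log K)^5\}}\Big\rceil .$$

Both equal $(1+o(1))\log K/\log d$, and the assumptions of the two theorems hold eventually. The claim follows because $K$, $d$ and $1/\tau$ are all $p^{o(1)}$.

(c) Combine (D.1) with Theorem 3. The choice of $C_1$ in Section C ensures that $d\ge\max(4t^2,3\log K)$. ∎

*Proof of Proposition 1.* Put $D_\ell=\sup_x|\mathbb P(\widetilde Z_\ell\le x)-\Phi(x)|$. The centered cluster means of $Z_\ell$ are at most $\omega_\ell$ in absolute value, and $1\le\mathrm{sd}(Z_\ell)\le1+\omega_\ell$. Hence

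$$D_\ell\le\omega_\ell\{\sup_x\Phi'(x)+\sup_x|x|\Phi'(x)\}\le\omega_\ell .$$

Conversely, we claim that $\omega_\ell\ge s^{-1/2}$ implies $D_\ell\ge\chi$, for some $\chi=\chi(\kappa,K,s)\in(0,1)$. Write $\widetilde Z_\ell=m_z+\sigma\xi$, with $\xi$ standard normal and independent of $z$. The parameters lie in the compact set given by

$$\lambda_k\ge\frac1{\kappa K},\qquad\sum_k\lambda_k=1,\qquad\sigma\ge0,\qquad\sum_k\lambda_km_k^2+\sigma^2=1,\qquad\max_{k,k'}|m_k-m_{k'}|\ge\frac\sigma{\sqrt s}.$$

If the claim failed, a limit point in this set would make $m_z+\sigma\xi$ standard normal. By characteristic functions, $m_z$ would then be $\mathcal N(0,1-\sigma^2)$. Since $m_z$ has finite support, this forces $\sigma=1$ and $m_z=0$, contrary to the last constraint.

Use half of the sample to estimate every $D_\ell$ to within $\chi/4$, and keep the features whose estimates exceed $\chi/2$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\log p)$ observations suffice with probability at least $1-1/(2p)$, and the time is $O(p\log^2p)$. Each kept feature has $\omega_\ell\ge\chi/4$, so at most $16s/\chi^2$ are kept. Each discarded feature has $\omega_\ell<s^{-1/2}$, so every set $U$ in Condition 2 loses at most one unit of capped separation.

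The restricted model thus lies in $\Theta(K,d-1,s)$. Take $C_0$ at least twice the constant needed in Section B, and large enough that $d\ge2$. The exhaustive variant then applies. Run it on the other half of the sample, as in Step 4 of Section C. ∎
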